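# The visible order of rapidly mixing hidden Markov models with Poisson and Gaussian emissions. Application to order identification under Dirichlet priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The visible order of a hidden Markov model is the least number of states needed to reproduce approximately the law of $n$ observations. We study it for Poisson or known-variance Gaussian emissions whose means are spread over a compact interval. Put $\eta=\log\log\Delta/(2\log\Delta)$. Suppose that the transition matrix is within $3\Delta^{-1/2}$ of the uniform one in operator norm, where $\Delta\le n$ outgrows every power of $\log n$. Then the visible order is at most $n^{(1+o(1))\eta}$, up to logarithmic factors, whatever the true order.

This bound is attained by $k$-state models with i.i.d. means and Dirichlet$(\alpha)$ rows, for all $\alpha\le1$ such that $\Delta=k\alpha$ outgrows every power of $\log k$. If $n^\eta=k^{\gamma+o(1)}$ with $\gamma>0$, then with probability tending to one their visible order is $k^{\min(\gamma,1)+o(1)}$, and it is exactly $k$ when $\gamma>1$. The minimum description length estimators of Chambaz, Garivier and Gassiat obey the same law.

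*Key words:* Dirichlet prior, infinite alphabet, model reduction, order estimation, sample complexity

## 1 Introduction

The order of a hidden Markov model (HMM), that is, its minimal number of hidden states, can be estimated consistently without any prior bound. For finite alphabets this is due to Kieffer (1993) and Gassiat & Boucheron (2003). Chambaz, Garivier & Gassiat (2009) proved it for Poisson and Gaussian emissions, with two estimators based on the minimum description length (MDL) principle. Minimal penalties for independent mixtures were found in (Gassiat & van Handel, 2013), and nonparametric emissions were treated in (Lehéricy, 2019).

In these results the source is fixed and the sample size goes to infinity. They do not say how long one must wait, or what is selected in the meantime. In the simulations of Chambaz et al. (2009), the estimate climbs slowly towards the true order, and the authors suspect that their penalty is too heavy. This raises the question of how many states $n$ observations can reveal at all.

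For independent Gaussian mixtures with closely spaced components, the minimax sample size is exponential in the order (Gassiat & Naulet, 2026). For HMMs on a finite alphabet, a generic model is determined by the exact law of a window of logarithmic length (Huang et al., 2016). However, Sharan et al. (2017) proved that polynomially many samples cannot recover the parameters of random walks on random regular graphs of polynomial degree, observed through a polylogarithmic alphabet. They gave polynomial upper bounds for certain sparse, well-conditioned chains, and Bhaskara et al. (2019) did so for smoothed models with observations of polynomial dimension. None of these works locates a threshold for HMMs with scalar emissions or describes the order selected below it.

We do both for the Dirichlet priors that underlie MDL and Bayesian procedures. Let the $k$ means be drawn from a density bounded above and below on a compact interval, and let the rows of the transition matrix be Dirichlet$(\alpha,\dots,\alpha)$ with $\alpha\le1$. The parameter $\Delta=k\alpha$ is roughly the number of likely successors of a state. We require only that it outgrow every power of $\log k$, so the chain may be very sparse. Set

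$$\eta=\eta(\Delta)=\frac{\log\log\Delta}{2\log\Delta}.$$

We prove that, on the scale of powers of $k$, the data reveal $\min(n^{\eta},k)$ states. The exact order and the parameters are recovered beyond the threshold

$$\log n\sim\frac{2\log k\,\log\Delta}{\log\log\Delta}.$$

For the Dirichlet$(1/2)$ prior of Chambaz et al., this reads $n=\exp\{(2+o(1))\log^2k/\log\log k\}$. Their two estimators follow the whole curve, and no estimator whose overestimation probability is uniformly small has a better exponent. On this scale, the slow climb is not caused by the penalty.

The upper bound on the number of revealed states is deterministic. We build a small HMM which imitates any given rapidly mixing model with well-spread means. The construction combines moment matching, as used for mixtures in (Wu & Yang, 2020), with the classical passage from signed to stochastic realizations (Heller, 1965; Turakainen, 1969).

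The lower bound uses the fact that the order dominates the rank of past–future moment matrices (Gilbert, 1959; Hsu et al., 2012). We control their small singular values by the trace method (Füredi & Komlós, 1981) and by the time-reversal property of Dirichlet environments (Sabot, 2011).

*Organization of the paper*

Section 2 contains the state reduction theorem (Theorem 1). Section 3 shows that Dirichlet chains are quantitatively observable (Theorem 2). Section 4 combines the two to obtain the main result (Theorem 5). Two technical lemmas are proved in Appendix A, and the time-reversal property is recalled in Appendix B.

## 2 State reduction

*The model*

Let $\mathcal C$ be a nondegenerate compact interval. We consider two families $(\phi_m)$ of emission densities.

**GE** $\phi_m$ is the Gaussian density with mean $m$ and known variance $\sigma^2$.

**PE** $\phi_m$ is the Poisson density with mean $m$, and $\mathcal C\subset(0,\infty)$.

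The set $\Theta_k$ consists of the pairs $\theta=(P,\mathbf m)$, where $P$ is a $k\times k$ stochastic matrix and $\mathbf m\in\mathcal C^k$. Under $\mathbb P_\theta$, the chain $(Z_t)_{t\ge0}$ has transition matrix $P$ and uniform initial law. Given the chain, the $X_t$ ($t\geq1$) are independent with densities $\phi_{m_{Z_t}}$. We write $\mathbb P^n_\theta$ and $g_\theta$ for the law and the density of $X_1^n$. The *visible order* is

$$k_n(\theta)=\min\{j:\ \mathrm{TV}(\mathbb P^n_\theta,\mathbb P^n_{\theta'})\le1/2\text{ for some }\theta'\in\Theta_j\}.$$

Throughout, $\mu$ is a probability on $\mathcal C$ whose density is bounded above and away from zero. Constants may depend on $\mathcal C$, $\sigma$, $\mu$ and on quantities declared fixed. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We set

$$u=\mathbf 1/k,\qquad J=\mathbf 1u^\top,\qquad W=P-J,\qquad\text{so that }W\mathbf 1=0.$$

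**Theorem 1 (state reduction)** *Let $n\to\infty$, and let $\Delta\le n$ satisfy $\log\Delta/\log\log n\to\infty$. Let $\theta\in\Theta_k$, where $k$ and $\theta$ may depend on $n$. Assume that $\|W\|\le3\Delta^{-1/2}$, and that the empirical law of the means is within $(\log n)^{-5}$ of $\mu$ in Kolmogorov distance. Then, in examples **GE** and **PE**, there exist*

$$j\le n^{(1+o(1))\eta(\Delta)}(\log n)^{O(1)}$$

*and $\theta'\in\Theta_j$ such that $\mathrm{TV}(\mathbb P^n_\theta,\mathbb P^n_{\theta'})\to0$.*

*Comment*

The bound does not involve $k$. Dependence across $r$ steps has size about $\Delta^{-r/2}$, so only windows of length about $\log n/\log\Delta$ matter. Such a window carries about $n^{2\eta}$ relevant moments. The reduced chain stores half of a moment's index in its state and puts the value of the moment in a transition. It therefore needs only the square root of that number of states.

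*Proof of Theorem 1.* Put $\lambda=3\Delta^{-1/2}$, $\varrho=\lambda\log^3n$ and

$$R=\Big\lceil\frac{\log n}{2\log(1/\varrho)}\Big\rceil+1,\qquad A=\lceil K\log n\rceil,$$

where $K$ is a large constant. Then $R\log\log n=o(\log n)$ and $n\varrho^{2R}\to0$. Since $\|u^\top P-u^\top\|_1\le\lambda$, we may replace the law of $Z_1$ by $u$ in the original model. Let $g$ be the resulting density.

*Step 1: quadrature.* Let $y_0,\dots,y_A\in\mathcal C$ be the Gauss nodes of $\mu$ and $\ell_0,\dots,\ell_A$ their Lagrange polynomials. They satisfy $\int\ell_s\,d\mu=\int\ell_s^2\,d\mu\le1$. Nikolskii's inequality states that $\sup_{\mathcal C}|Q|\le CA\|Q\|_{L^2(\mu)}$ when $\deg Q\le A$. It gives $\sup_{\mathcal C}|\ell_s|\le CA$ and, because $\ell_s(y_s)=1$, also $\int\ell_s\,d\mu\ge(CA)^{-2}$. The total variation of $\ell_s$ is $O(A^2)$, so the assumption on the means yields

$$w_s:=\frac1k\sum_i\ell_s(m_i)\ge\frac1{CA^2}.$$

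Write $\ell_s=\sum_{a\le A}t_{sa}T_a$, where the $T_a$ are the Chebyshev polynomials of $\mathcal C$. Then $|t_{sa}|\le CA$ and $\sum_st_{sa}=\mathbb 1\{a=0\}$.

For a function $F$ on $\mathcal C^r$, define

$$b_r(F)=\frac1k\sum_{i_1,\dots,i_r}W_{i_1i_2}\cdots W_{i_{r-1}i_r}F(m_{i_1},\dots,m_{i_r}).$$

For a word $\mathbf a=(a_1,\dots,a_r)$, put $c(\mathbf a)=b_r(T_{a_1}\otimes\cdots\otimes T_{a_r})$. Then $|c(\mathbf a)|\le\lambda^{r-1}$. Moreover $c(\mathbf a)=0$ if $r\ge2$ and $a_r=0$.

*Step 2: a signed automaton.* Call a word admissible if $2\le r\le R$, $\sum_t a_t\le A$ and $a_r\ne0$. We build a labelled, weighted graph with an origin $o$. For each $a\le A$, place at $o$ a loop with label $a$ and weight $c(a)$. For each admissible word, with $h=\lfloor r/2\rfloor$, include the path

$$o\to[a_1]\to\cdots\to[a_1\dots a_h]\Rightarrow\langle a_{h+2}\dots a_r\rangle\to\langle a_{h+3}\dots a_r\rangle\to\cdots\to\langle\,\rangle=o,$$

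whose edges are labelled $a_1,\dots,a_r$. Prefix vertices $[\cdot]$, suffix vertices $\langle\cdot\rangle$ and edges $\to$ are shared between words. Each edge $\to$ has weight $\sqrt\lambda$. The edge $\Rightarrow$ belongs to $\mathbf a$ alone and has weight $c(\mathbf a)\lambda^{-(r-1)/2}$. Thus the excursions from $o$, other than loops, correspond exactly to the admissible words, and have weights $c(\mathbf a)$.

Apart from the loops, the absolute weights leaving any vertex sum to at most

$$(A+1)\sqrt\lambda+\sum_{r\ge2}(A+1)^r\lambda^{(r-1)/2}=O(A^2\sqrt\lambda).$$

Let $N_a$ be the weight matrix of the edges labelled $a$, and let $U_s=\sum_at_{sa}N_a$. Then $U_s(o,o)=w_s$. For large $n$, every row of $U_s-w_se_oe_o^\top$ has $\ell^1$ norm at most $w_s/4$. Finally $\sum_sU_se_o=N_0e_o=e_o$, because no admissible word ends in $0$.

*Step 3: a stochastic realization.* For a vertex $x\ne o$, the row vector $v=(e_o\pm e_x)^\top U_s$ satisfies $v_o\ge\sum_{y\ne o}|v_y|$. It is therefore a nonnegative combination of the vectors $(e_o\pm e_y)^\top$, $y\neq o$, with coefficients summing to $v_o$.

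Take as states the triples $(s,y,\pm)$ with $y\neq o$, and give $(s,y,\pm)$ the mean $y_s$. Use the above coefficients as the transition probabilities from any state $(s',x,\pm)$ to the states $(s,y,\pm)$. By Step 2, their sum over all destinations is one. This defines $\theta'$.

Under the uniform initial law the vectors $e_o\pm e_x$ average to $e_o$. By induction, the sequence of means $(y_{s_1},\dots,y_{s_t})$ has probability $e_o^\top U_{s_1}\cdots U_{s_t}e_o$.

With $L=\lfloor R/2\rfloor$, the number of states is at most

$$4(A+1)L\binom{A+L}{L}\le4(A+1)L\,(C\log\Delta)^L.$$

Since $L=(1+o(1))\log n/(2\log\Delta)+O(1)$, this is the announced bound.

*Step 4: comparison of the densities.* Put $g'=g_{\theta'}$ and $F_{x_1^r}(m_1,\dots,m_r)=\prod_t\phi_{m_t}(x_t)$. Expanding $P=J+W$ and locating the last factor $J$ gives

$$g(x_1^t)=\sum_{r\le t}g(x_1^{t-r})\,b_r(F_{x_{t-r+1}^t}).\tag{1}$$

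Locating the last excursion from $o$ shows that $g'$ satisfies (1) with other functionals $b'_r$. They vanish for $r>R$. For $r\le R$, one obtains $b'_r(F)$ by interpolating $F$ on the grid of nodes, keeping the Chebyshev terms of total degree at most $A$, and applying $b_r$. Hence, for $r\le R$, the functionals $b_r$ and $b'_r$ agree on polynomials of total degree at most $A$. Both are bounded by $(CA^3)^r\sup_{\mathcal C^r}|F|$; for $b_r$, use $\sum_{i'}|W_{ii'}|\le2$.

Call $x_1^t$ good if $\sum_s|x_s|\le3\log n$ over every window of length at most $R$. Let $\bar\phi=k^{-1}\sum_i\phi_{m_i}$. For a window of a good sequence, let $\beta_r$ and $\beta_r'$ denote $b_r(F_x)$ and $b'_r(F_x)$ divided by $\prod_t\bar\phi(x_t)$.

If $|x|\le3\log n$, then $m\mapsto\log\phi_m(x)$ is $O(\log n)$-Lipschitz on $\mathcal C$. Every subinterval of length $1/\log n$ contains at least a fraction $1/(C\log n)$ of the means. Hence $\max_{\mathcal C}\phi_m(x)\le C\bar\phi(x)\log n$, and so

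$$\beta_1=1,\qquad|\beta_r|\le(\varrho/8)^{r-1}.$$

On the complex disc of radius $|\mathcal C|$ around the midpoint of $\mathcal C$, we have $|\phi_m(x)|\le e^{C(1+|x|)}\bar\phi(x)$. Apply Cauchy's estimate along rays from the centre of $\mathcal C^r$. For $r\le R$, it shows that $F_x/\prod_t\bar\phi(x_t)$ is within $2^{-A}n^C$, on $\mathcal C^r$, of its Taylor polynomial of total degree $A$. For $K$ large, it follows that $|\beta_r-\beta'_r|\le n^{-2}$ for all $r\le R$.

Write the predictive densities of $x_t$ as $\rho_t\bar\phi(x_t)$ and $\rho'_t\bar\phi(x_t)$. By (1),

$$\rho_t=\sum_{r\le t}\frac{\beta_r}{\rho_{t-1}\cdots\rho_{t-r+1}},$$

and likewise for $\rho'_t$. Set $\delta=2(n^{-1}+\varrho^R)$. On good sequences, induction gives $|\rho_t-1|\le1/4$ and

$$|\rho_t-\rho'_t|\le2^Rn^{-2}+\sum_{r>R}(\varrho/4)^{r-1}+\delta\sum_{r\ge2}(r-1)2^r(\varrho/8)^{r-1}\le\delta.$$

*Step 5: total variation.* Consider any process whose predictive laws are mixtures of the $\phi_m$, $m\in\mathcal C$. By Chernoff's bound, the window ending at a given time violates the goodness condition with probability at most $C^Rn^{-3}\le n^{-2}$.

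Under $g$, let $\xi_t=(\rho'_t/\rho_t-1)\mathbb 1\{X_1^t\text{ good}\}$, so that $|\xi_t|\le2\delta$. Its conditional mean given the past is at least minus the conditional $g'$-probability of a violation at time $t$. By the preceding remark, this probability has expectation at most $n^{-2}$. The martingale part of $\sum_t\xi_t$ has variance at most $4n\delta^2\to0$.

With probability tending to one, $X_1^n$ is good, and then

$$\log(g'/g)\ge\sum_t(\xi_t-\xi_t^2)\ge-o_P(1).$$

The total variation distance $\mathbb E_g(1-g'/g)_+$ therefore tends to zero. □

## 3 Observability inequalities for Dirichlet chains

From now on $k\to\infty$, and "w.h.p." means with probability tending to one. We assume the following.

**(H)** The rows of $P$ are i.i.d. Dirichlet$(\alpha,\dots,\alpha)$. The means are i.i.d. with law $\mu$ and independent of $P$. The parameter $\alpha=\alpha_k\le1$ is such that $\Delta=k\alpha$ satisfies $\log\Delta/\log\log k\to\infty$.

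Let $\pi$ be the stationary law, $\Pi=\mathrm{diag}(\pi)$ and $\Xi=\sqrt{\Delta+1}\,W$.

*Features*

Put $D=\lfloor\log\Delta/(\log\log\Delta)^2\rfloor$. Define $z(m)=\cos((m-m_*)/D)$ with $m_*=\min\mathcal C-1$ in example **GE**, and $z(m)=e^{-m/D}$ in example **PE**. For $0\le a\le2D$, there are functions $\psi_a$, bounded by a constant, such that

$$\int\psi_a\,\phi_m=z(m)^a\qquad\text{for every mean }m,\text{ in }\mathcal C\text{ or not.}\tag{2}$$

In example **PE**, take $\psi_a(x)=(1-a/D)^x$. In example **GE**, $z^a$ is a convex combination of the functions $\cos(b(m-m_*)/D)$ with $b\le a$. Each of these is the expectation of $e^{b^2\sigma^2/(2D^2)}\cos(b(X-m_*)/D)$.

Rescale $z$ affinely into a map $\tilde z=\cos\vartheta$ from $\mathcal C$ onto $[-1,1]$, with $\vartheta\in[0,\pi]$. The coefficients of the rescaling are $O(D^2)$, and $|\tilde z'|$ is bounded above and below uniformly in large $D$. For $0\le a<D$, set

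$$f_a=\frac{\cos(a\vartheta)}{\sqrt D},\qquad\kappa(m,m')=\sum_{a<D}f_a(m)f_a(m'),\qquad v=\tilde z-\int\tilde z\,d\mu.$$

Each $f_a$ is a polynomial in $z$ of degree less than $D$, whose coefficients have $\ell^1$ norm at most $(CD^2)^D=\Delta^{o(1)}$. The same holds for $v$.

Since $\cos^2t+\cos^22t\ge7/16$, we have $\kappa(m,m)\ge1/10$. Summing the cosines gives $|\kappa(m,m')|\le\min\{1,C/(D|\vartheta(m)-\vartheta(m')|)\}$. Therefore

$$\tau:=\int\kappa(m,m)\,d\mu(m)\in[\tfrac1{10},1],\qquad\omega:=\sup_m\int|\kappa(m,\cdot)|\,d\mu\le\frac{C\log D}D.$$

We identify a function of $m$ with the vector of its values at $m_1,\dots,m_k$. Put $F_a=\mathrm{diag}(f_a)$, $V=\mathrm{diag}(v)$ and

$$\Phi(M)=\sum_{a<D}F_a\,\Xi M\Xi^\top F_a.$$

Let $T=\lceil\log k\rceil$. A vector $y\in\mathbb R^k$ is *forward observable at cost $B$* if

$$y_i=\sum_{a<D}z(m_i)^a\,\mathbb E_\theta[G_a(X_1^T)\mid Z_0=i]\quad\text{for all }i,\qquad\sum_a\|G_a\|_\infty\le B.$$

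The functions $G_a$ may depend on $\theta$. *Backward* observability is defined in the same way, with $X_{-T}^{-1}$ and the stationary version of the process.

**Theorem 2 (observability)** *Assume (H) and fix $\beta>0$. For some $B=k^{(\beta+o(1))/(4\eta)}$, the following holds w.h.p.*

*(i) Suppose $\beta<1$, and fix $0<\beta'<\beta$. There are $N\le k$ and two $k\times N$ matrices $Y^-$ and $Y^+$, whose columns are respectively backward and forward observable at cost $B$, such that $(Y^-)^\top\Pi Y^+$ is at Frobenius distance at least $1/k$ from every matrix of rank at most $k^{\beta'}$.*

*(ii) Suppose $\beta>1$. Every vector of norm at most $2k$ is both forward and backward observable at cost $B$.*

The proof uses two lemmas, which are established in Appendix A.

**Lemma 3** *Under (H), w.h.p. $\|\Xi\|\le3$, $\min_i\pi_i\ge1/(2k)$ and $\Phi(V^2)\succeq c_1I$, where $c_1>0$ is a constant.*

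For the second lemma, fix $q$ and consider $q$ walks in $\{1,\dots,k\}$, with prescribed numbers of steps between $1$ and $C\log k$. Their *shape* is the partition of their positions according to the state occupied. The classes are the vertices of a directed graph, whose edges are the distinct ordered pairs used as steps. Components and trees refer to the underlying undirected multigraph, in which a loop or a pair of opposite edges is a cycle. The multiplicity of an edge is the number of steps that use it. Put

$$\chi=\#\text{vertices}-\#\text{edges},\qquad h=\sum_{\text{edges}}(\text{multiplicity}-2)_+,\qquad b=1+q-\chi+h.$$

A vertex is *regular* if no walk starts or ends there, it has one incoming and one outgoing edge, and it is visited at most twice. The *weight* of a shape is the sum of $\mathbb E\prod_{\text{steps }(i,i')}\Xi_{ii'}$ over all families of walks with that shape.

**Lemma 4** *Under (H):*

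*(a) Only $O(b)$ positions lie at vertices which are not regular.*

*(b) The shapes with given $(\chi,h)$ have total absolute weight at most $k^\chi\Delta^{-h/2}(\log k)^{O(b)}$. In particular, for fixed $\chi_0$, those with $\chi\le\chi_0$ have total absolute weight at most $k^{\chi_0}(\log k)^{O(1)}$.*

*(c) The weight vanishes if some vertex is left exactly once. If every vertex is left twice or never, its absolute value is at most $k^\chi$. If moreover all edges have multiplicity two, it equals $(1+o(1))k^\chi$.*

*Proof of Theorem 2.* Let $L=\lceil\beta\log k/\log D\rceil$. Then $L\to\infty$, $C^L=k^{o(1)}$ for every constant $C$, $\omega^L\le k^{-\beta+o(1)}$, and $k=\Delta^{o(L)}$.

Suppose that $y$ is forward observable at cost $B_0$, using fewer than $T$ observations. Then

$$(Py)_i=\mathbb E_\theta\Big[\sum_a\psi_a(X_1)G_a(X_2,\dots)\,\Big|\,Z_0=i\Big],\qquad\|y\|_\infty\le B_0.$$

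Put $\tilde\Xi=\sqrt{\Delta+1}\,(P-\mathbf 1\pi^\top)=(I-\mathbf 1\pi^\top)\Xi$. Applying $\Xi$ or $\tilde\Xi$, possibly followed by some $F_a$, thus uses one more observation and multiplies the cost by at most $\Delta^{1/2+o(1)}$. Starting from $v$, at most $L+1$ such operations lead to the cost

$$\Delta^{(1/2+o(1))L}=k^{(\beta+o(1))/(4\eta)},$$

which absorbs any fixed power of $k$. The same holds backwards, with the reversed kernel $\check P=\Pi^{-1}P^\top\Pi$.

Since the means are i.i.d. and independent of $P$, each moment below is a sum over shapes of the weight times a *mean factor*. The latter is the expectation of a product of terms $\kappa$ and $v$, and is bounded by a constant. We also use repeatedly that a directed walk in a tree never revisits a vertex.

*Part (i).* For $\mathbf a\in\{0,\dots,D-1\}^{2L}$, set

$$H(\mathbf a)=\sqrt k\,u^\top V\,\Xi F_{a_1}\Xi F_{a_2}\cdots\Xi F_{a_{2L}}\,\Xi v.$$

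View $H$ as a square matrix of size $N=D^L\le k$, indexed by the two halves of $\mathbf a$. Define $\tilde H$ by replacing $u$ with $\pi$ and $\Xi$ with $\tilde\Xi$. The adjoint of $\tilde\Xi$ in $L^2(\pi)$ is $\sqrt{\Delta+1}\,(\check P-\mathbf 1\pi^\top)$. Hence $\tilde H=\sqrt k\,(Y^-)^\top\Pi Y^+$, where $Y^-$ and $Y^+$ have columns of the required kind.

By Lemma 4(c), in a shape of nonzero weight each tree component contains at least two walks. If it contains exactly two, they have the same non-final vertices, so they coincide except possibly at the last vertex. In the moments of $H$, the last vertices carry the centred factor $v$, so they must coincide too.

Thus, among contributing shapes, two walks give $\chi\le1$, with equality only when they coincide. Four walks give $\chi\le2$, with equality only for the three pairings. Since $\iint\kappa^2\,d\mu\,d\mu\le\omega$, Lemma 4 yields, with $M_0=(\int v^2d\mu)^2\tau^{2L}=k^{-o(1)}$,

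$$\begin{aligned}
\mathbb E\|H\|_F^2&=(1+o(1))M_0+O(k^{-1+o(1)}),\\
\mathbb E\|H\|_F^4&=(1+o(1))M_0^2+O(\omega^{2L}+k^{-1+o(1)}),\\
\mathbb E\,\mathrm{tr}(HH^\top)^2&=O(\omega^L+k^{-1+o(1)}).
\end{aligned}$$

For the last line, note that every pairing produces a factor $\iint\kappa^2$ at each position of at least one half of the word.

By Chebyshev's inequality, $\|H\|_F^2=(1+o(1))M_0$ w.h.p. By the Cauchy–Schwarz and Markov inequalities, the $\lfloor k^{\beta'}\rfloor$ largest squared singular values sum w.h.p. to at most $k^{(\beta'-\beta)/2+o(1)}=o(M_0)$. So $H$ is at distance $(1-o(1))\sqrt{M_0}$ from the matrices of rank at most $k^{\beta'}$. It remains to prove that w.h.p.

$$\|\tilde H-H\|_F=o(\tau^L).\tag{3}$$

Consider an array $S=u^\top D_0\Xi D_1\cdots\Xi D_t\mathbf 1$ with $1\le t\le C\log k$. Here $r\le2L$ of the $D_i$ are matrices $F_a$ with free indices, at most two equal $V$, and the others equal $I$. The two-walk computation gives $\mathbb E\|S\|_F^2\le C\tau^r/k$. The same bound holds for $S=u^\top v$, with $r=0$. By Markov's inequality, any $O(\log^2k)$ prescribed arrays all satisfy $\|S\|_F\le\tau^{r/2}k^{-1/2}\log^2k$ w.h.p.

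In $\tilde H$, expand each $\tilde\Xi$ as $\Xi-\mathbf 1\pi^\top\Xi$. A term with $d$ insertions of $\mathbf 1\pi^\top$ is, up to sign, $\sqrt k$ times a tensor product of $d+1$ arrays beginning with $\pi^\top$. In each array, substitute

$$\pi^\top=\sum_{s\ge0}(\Delta+1)^{-s/2}u^\top\Xi^s.$$

Because $\|\Xi\|\le3$ and $\sum_aF_a^2\preceq I$, the terms with $s>\log k$ contribute less than any power of $1/k$. The others are arrays of the above type. Hence the term $d=0$ differs from $H$ by $O(\tau^L\Delta^{-1/2}\log^2k)$. The remaining terms have total norm at most

$$\tau^L\sqrt k\sum_{d\ge1}(2L+1)^d\,(2k^{-1/2}\log^2k)^{d+1}.$$

Both quantities are $o(\tau^L)$. This proves (3), and (i) follows.

*Part (ii).* Let $\mathbf K$ be the matrix whose columns are the vectors $F_{a_1}\Xi\cdots F_{a_L}\Xi v$. Then

$$\mathbf K\mathbf K^\top=\Phi^L(V^2)+E,\qquad E=\Phi^L(vv^\top-V^2).$$

The map $\Phi$ preserves the positive semidefinite order, and $V^2\preceq4I$. Lemma 3 therefore gives $\Phi^L(V^2)\succeq(c_1/4)^LI=k^{-o(1)}I$.

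Fix $0<\varepsilon<\min(1,\beta-1)$, so that $\omega^L\le k^{-1-\varepsilon}$ for large $k$. We shall prove that, for each fixed even $p$,

$$\mathbb E\,\mathrm{tr}E^p\le k^{1-\varepsilon p/10}(\log k)^{O(1)}.\tag{4}$$

Taking $p>20/\varepsilon$ then gives $\|E\|\le k^{-\varepsilon/20}$ w.h.p., hence $\mathbf K\mathbf K^\top\succeq k^{-o(1)}I$. Every vector of norm at most $2k$ is then a combination of the columns of $\mathbf K$ whose coefficients have $\ell^1$ norm $k^{O(1)}$. This is the forward statement. The backward statement follows because $(\check P,\mathbf m)$ has the same law as $(P,\mathbf m)$, by Lemma 7.

The trace in (4) is a sum over $p$ pairs of walks $(i^t_l)_{0\le l\le L}$ and $(j^t_l)_{0\le l\le L}$, where $j^t_0=i^{t+1}_0$ cyclically and $i^t_L\ne j^t_L$. Call the starting points *roots*. Each final position carries a factor $v$. For $l<L$, the *link* $\{i^t_l,j^t_l\}$ carries a factor $\kappa$.

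Let $f$ be the largest number of links forming a forest on the vertices of the shape. Bounding the other links by one and integrating leaf by leaf shows that the mean factor is at most $4^p\omega^f$ in absolute value.

Say that a pair is *merged* if, at some step, both its walks use the same edge and that edge has multiplicity two. Let $s$ be the number of merged pairs. We claim that every shape with nonzero mean factor satisfies

$$f\ge(\chi-1)L,\qquad f\ge\frac{(p-s)L}2-O(b),\qquad\chi\le p+1-\frac{3s}2.\tag{5}$$

*First inequality.* Join two components of the shape when they contain the two walks of a pair. By the cyclic constraint on the roots, this connects all components. Choose a rooted spanning tree of this structure. Each non-root component is joined to its parent by a pair. If the component is a tree, the walk of that pair lying in it has distinct vertices, so the $L$ links attach $L$ distinct vertices to the parent. All these links together form a forest. Since at least $\chi$ components are trees, the inequality follows.

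*Second inequality.* Take a link of an unmerged pair whose two ends are regular. These ends are distinct: otherwise both walks would leave by the unique outgoing edge, which would have multiplicity two. By Lemma 4(a), there are at least $(p-s)L-O(b)$ such links. They form a loopless multigraph of maximal degree two, so at least half of them form a forest.

*Third inequality.* For each merged pair, delete one edge witnessing the merger. This raises $\chi$ by $s$. Every remaining segment of a walk starts at a root or at the head of a deleted edge. The two roots of a merged pair are still connected, through the tail of its deleted edge. So the roots lie in at most $p-s+1$ components. At most $s/2$ components contain the heads of two or more deleted edges.

Any other component contains only the final segments of one pair. These have a common start, equal lengths and distinct ends. If the component were a tree, each end would be visited only once, and its centred factor $v$ would make the mean factor vanish. Such a component therefore has at least as many edges as vertices. Altogether $\chi+s\le(p-s+1)+s/2$, which completes the proof of (5).

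By Lemma 4(b), the shapes with $\chi\le1-p/5$ contribute at most $k^{1-p/5}(\log k)^{O(1)}$ to (4). For the others, (5) gives $s<4p/5$, hence $f\ge pL/10-O(b)$. Since $k^{1/L}\le\log k$,

$$\omega^f\le k^{-f/L}\,k^{-\varepsilon f/L}\le k^{1-\chi}\,k^{-\varepsilon p/10}(\log k)^{O(b)}.$$

We sum with Lemma 4(b) over $h\ge0$ and the finitely many remaining values of $\chi$. The series converges because $\Delta$ outgrows every power of $\log k$. This proves (4). □

## 4 Application to order identification

We first recall what we need from (Chambaz et al., 2009). Set $U_n=\max_{t\le n}X_t^2$ and $t_n=5\sigma^2\log n$ in example **GE**. Set $U_n=\max_{t\le n}X_t$ and $t_n=\log n/\sqrt{\log\log n}$ in example **PE**. By a union bound, $\mathbb P_\theta(U_n>t_n)\to0$ uniformly over all orders and parameters.

Their coding density $q_j$ is a mixture of $j$-state HMM densities, with Dirichlet$(1/2)$ rows and conjugate priors on the means. With the hyperparameters chosen in their Section 3, their Theorem 1 gives, on $\{U_n\le t_n\}$,

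$$\sup_{\theta\in\Theta_j}\log g_\theta(X_1^n)\le\log q_j(X_1^n)+r_{jn},\qquad r_{jn}=\frac{j^2}2\log n+2jt_n+a_{jn}.\tag{6}$$

The explicit constants $a_{jn}\ge0$ are uniformly bounded over $j^3\le n$. For a fixed $\nu>2$, their estimators are

$$\begin{aligned}
\widehat k^{\rm ML}_n&=\arg\min_{j\ge1}\Big\{-\sup_{\theta\in\Theta_j}\log g_\theta(X_1^n)+\sum_{i\le j}\big(r_{in}+\tfrac\nu2\log n\big)\Big\},\\
\widehat k^{\rm MIX}_n&=\arg\min_{j\ge1}\Big\{-\log q_j(X_1^n)+\sum_{i<j}\tfrac{i^2+\nu}2\log n+j(j+1)t_n\Big\}.
\end{aligned}$$

Neither uses $k$, $\alpha$ or $\mu$.

**Theorem 5 (law of the visible order)** *Assume (H), in example **GE** or **PE**. Let $n=n_k$ satisfy $n^{\eta(\Delta)}=k^{\gamma+o(1)}$ for some $\gamma>0$. Let $K_n$ denote any one of $k_n(\theta)$, $\widehat k_n^{\rm ML}$ and $\widehat k_n^{\rm MIX}$. Under the joint law of $\theta$ and $X_1^n$:*

*(i) $\log K_n/\log k\to\min(\gamma,1)$ in probability.*

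*(ii) If $\gamma>1$, then $K_n=k$ w.h.p. Moreover, for some $\zeta>0$, w.h.p. every maximizer of the likelihood over $\Theta_k$ is within $n^{-\zeta}$ of $\theta$ in each coordinate, after relabelling the states.*

*(iii) If $\gamma<1$, then every estimator $\widehat k$ such that*

$$\sup_{j\le k}\ \sup_{\theta'\in\Theta_j}\mathbb P_{\theta'}(\widehat k>j)\to0\tag{7}$$

*satisfies $\widehat k\le k^{\gamma+o(1)}$ w.h.p.*

Both MDL estimators satisfy (7), as we shall see. A lighter penalty therefore cannot improve their exponent while preserving (7). Part (iii) does not cover procedures that exploit the prior and give up (7). The theorem also leaves open the case of polylogarithmic or bounded $\Delta$.

The sparse case shows that this law is not a matter of counting parameters. If $\Delta=k^{o(1)}$, the source has only $k^{1+o(1)}$ transitions large enough to occur in the sample. Yet for $1/2<\gamma<1$, its smallest imitation lies in a family of dimension $k^{2\gamma+o(1)}$, and still has far fewer states than the source.

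The proof uses the following rank test, which assumes nothing about the mixing of the competing model.

**Lemma 6** *Let $k=n^{o(1)}$, and let $\theta\in\Theta_k$ satisfy $\|W\|\le1/2$. Fix $\zeta>0$. Let $Y^-$ and $Y^+$ have $N\le k$ columns, respectively backward and forward observable at a cost $B$ with $B^2\le n^{1/2-4\zeta}$. There is an event $\mathcal A$, depending only on $X_1^n$, such that $\mathbb P_\theta(\mathcal A)\to1$ and the following holds for large $n$.*

*Let $\theta'=(P',\mathbf m')$ be any $j$-state model, with means in $\mathcal C$ or not, such that $\mathbb P_{\theta'}(\mathcal A)>\exp(-n^\zeta)$. Then there are matrices $\mathbf L$ and $\mathbf R$, of sizes $N\times j$ and $j\times N$, such that*

$$\|\mathbf LM'\mathbf R-(Y^-)^\top\Pi MY^+\|_F\le2n^{-2\zeta}\tag{8}$$

*for each of the three pairs $(M,M')=(I,I)$, $(\mathrm{diag}\,z(\mathbf m),\mathrm{diag}\,z(\mathbf m'))$ and $(P,P')$.*

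*Proof.* Let $G_a^-$ and $G_a^+$ be the $\mathbb R^N$-valued functions representing $Y^-$ and $Y^+$. Write $G^-_{a,t}=G^-_a(X_{t-T}^{t-1})$ and $G^+_{a,t}=G^+_a(X_{t+1}^{t+T})$. Average over $T<t<n-T$ the three matrices

$$\sum_{a,a'}G^-_{a,t}\,\psi_{a+a'}(X_t)\,(G^+_{a',t})^\top,\qquad\sum_{a,a'}G^-_{a,t}\,\psi_{a+a'+1}(X_t)\,(G^+_{a',t})^\top,$$

$$\sum_{a,a'}G^-_{a,t}\,\psi_a(X_t)\psi_{a'}(X_{t+1})\,(G^+_{a',t+1})^\top.$$

Their entries are $O(B^2)$. By (2), their stationary means under $\theta$ are the three matrices $(Y^-)^\top\Pi MY^+$. Let $\mathcal A$ be the event that each average is within $n^{-2\zeta}$ of its stationary mean in Frobenius norm.

Differences of probability vectors contract by the factor $\|W\|$ at each step. So the chain is within $1/n$ of stationarity after $O(\log n)$ steps, from any state. Each entry therefore has mean squared error $O(B^4\log n/n)$, and $\mathbb P_\theta(\mathcal A)\to1$.

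Under $\theta'$, let $\mathcal F_t=\sigma(X_1^{t-1},Z_0^t)$. Let the $i$th row of $\mathbf R$ be $\sum_az(m_i')^a\,\mathbb E_{\theta'}[G^+_{a,t}\mid Z_t=i]^\top$. Let the $i$th column of $\mathbf L$ be the time average of $\mathbb 1\{Z_t=i\}\sum_az(m'_i)^aG^-_{a,t}$. By (2), the $\mathcal F_t$-conditional expectations of the three summands have time averages $\mathbf LM'\mathbf R$.

Along each residue class of $t$ modulo $T+2$, the centred summands are martingale differences. By Azuma's inequality, every entry of the three averages is within $n^{-3\zeta}$ of the corresponding entry of $\mathbf LM'\mathbf R$, except with probability at most

$$CN^2T\exp\{-n^{1-6\zeta}/(CTB^4)\}\le\exp(-n^\zeta).$$

If $\mathbb P_{\theta'}(\mathcal A)$ exceeds this bound, some outcome lies in $\mathcal A$ and outside the exceptional event. That outcome gives (8). □

*Proof of Theorem 5.* Since $\eta\to0$, we have $k=n^{o(1)}$.

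*Overestimation.* We follow the argument of Chambaz et al. and note that it is uniform. Let $\theta'\in\Theta_j$ with $j\le k$. Suppose that $U_n\le t_n$ and that one of the two estimators equals $l>j$. Apply (6) at order $l$ for $\widehat k_n^{\rm ML}$, and at order $j$ for $\widehat k_n^{\rm MIX}$. In both cases

$$\log g_{\theta'}\le\log q_l-(l-j)\log n+C.$$

This event has $\mathbb P_{\theta'}$-probability at most $e^Cn^{-(l-j)}$. Summing over $l$ proves (7). In particular, $K_n\le k$ w.h.p.

*Upper bound for $\gamma<1$.* Here $\log\log n=O(\log\log k)$. The empirical law of the means is within $O_P(k^{-1/2})$ of $\mu$, and Lemma 3 bounds $\|W\|$. So Theorem 1 applies w.h.p. It provides $j\le k^{\gamma+o(1)}$ and $\theta'\in\Theta_j$ at total variation distance $o(1)$ from $\theta$. Thus $k_n(\theta)\le j$. For every estimator satisfying (7),

$$\mathbb P_\theta(\widehat k>j)\le\mathbb P_{\theta'}(\widehat k>j)+o(1)\to0.$$

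This proves (iii) and the upper bound in (i).

*Lower bounds.* If $\gamma\le1$, fix $0<\beta'<\beta<\gamma$, take $Y^\pm$ from Theorem 2(i), and put $j_0=\lfloor k^{\beta'}\rfloor$. If $\gamma>1$, fix $1<\beta<\gamma$, and put $Y^+=I$, $Y^-=\Pi^{-1}$ and $j_0=k-1$. This choice is allowed by Theorem 2(ii) and Lemma 3.

In both cases $B^4=n^{\beta/\gamma+o(1)}$, so Lemma 6 applies w.h.p. for some $\zeta>0$. Also, $(Y^-)^\top\Pi Y^+$ is at distance at least $1/k$ from the matrices of rank at most $j_0$. Hence (8) is impossible for $j\le j_0$, and every model with at most $j_0$ states gives $\mathcal A$ probability at most $\exp(-n^\zeta)$. It follows that $k_n(\theta)>j_0$.

Let $q$ be any mixture of models which give $\mathcal A$ probability at most $\exp(-n^\zeta)$. Then

$$\mathbb P_\theta\big(\mathcal A\cap\{\log q\ge\log g_\theta-n^{\zeta/2}\}\big)\le\exp(n^{\zeta/2}-n^\zeta).\tag{9}$$

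Suppose that $U_n\le t_n$ and that one of the estimators equals $j\le j_0$. Comparing the criterion at $j$ and at $k$, and using (6), gives

$$\log q_j\ge\log g_\theta-Ck^3\log n.$$

By (9) and a union bound over $j$, this has vanishing probability. Thus $K_n>j_0$ w.h.p. Letting $\beta'$ increase to $\gamma$ when $\gamma\le1$ completes (i). When $\gamma>1$, we obtain $K_n=k$ w.h.p.

*The parameters, for $\gamma>1$.* Discretize $\Theta_k$ by rounding the means to an $n^{-3}$-net of $\mathcal C$, rounding the transitions up to multiples of $n^{-3}$, and renormalizing the rows. The grid has $n^{O(k^2)}$ points. Rounding moves each coordinate by at most $1/n$. On $\{U_n\le t_n\}$, it divides the likelihood by at most two.

Apply (9) to each grid point which gives $\mathcal A$ probability at most $\exp(-n^\zeta)$. It follows that w.h.p. the rounding $\theta'$ of any maximizer satisfies (8).

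Write $\approx$ for equality up to $k^{O(1)}n^{-2\zeta}$. Since $\mathbf L\mathbf R\approx I$, the square matrix $\mathbf R$ is invertible, with $\mathbf R^{-1}=(\mathbf L\mathbf R)^{-1}\mathbf L$. Hence

$$\mathbf R^{-1}\,\mathrm{diag}\,z(\mathbf m')\,\mathbf R\approx\mathrm{diag}\,z(\mathbf m),\qquad\mathbf R^{-1}P'\mathbf R\approx P.$$

The numbers $z(m_i)$ are w.h.p. $k^{-4}$-separated. By Gershgorin's theorem, $z(m_i')\approx z(m_i)$ after relabelling, so $\mathbf m'\approx\mathbf m$. The $i$th column of $\mathbf R^{-1}$ is an eigenvector of the first matrix, with eigenvalue $z(m'_i)$. By separation, it is proportional to a vector $\approx e_i$. Thus $\Lambda P'\Lambda^{-1}\approx P$ for some invertible diagonal matrix $\Lambda$.

Scale $\Lambda$ so that $x=\Lambda\mathbf 1$ has norm one. Since $\Lambda P'\Lambda^{-1}x=x$, we get $x-Jx\approx W(x-Jx)$, and therefore $x\approx Jx$. All ratios of diagonal entries of $\Lambda$ are then $\approx1$, so $P'\approx P$. □

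## A Proofs of Lemmas 3 and 4

Write $P_{ij}=\Gamma_{ij}/S_i$, where the $\Gamma_{ij}$ are i.i.d. Gamma$(\alpha)$ and $S_i=\sum_j\Gamma_{ij}$. The sum $S_i$ is Gamma$(\Delta)$ and independent of the $i$th row of $P$.

*Proof of Lemma 3.* By Bernstein's inequality, w.h.p. all row and column sums of $\Gamma$ equal $\Delta(1+O(\Delta^{-1/2}\log k))$. Put $Y_{ij}=(\Gamma_{ij}-\alpha)/\sqrt\Delta$. Then $\Xi$ is obtained from $Y(I-J)$ by multiplying the rows by factors $1+o(1)$.

We use Theorem 2.6 of (Brailovskaya & van Handel, 2024). Let $M=M_0+\sum_iM_i$ be a symmetric $d\times d$ matrix, where $M_0$ is deterministic and the $M_i$ are independent, symmetric, centred and of norm at most $r$. Put

$$s^2=\|\mathbb E(M-M_0)^2\|,\qquad s_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E\,(x^\top(M-M_0)y)^2.$$

With probability at least $1-de^{-t}$, the spectrum of $M$ is within Hausdorff distance $C(s_*t^{1/2}+r^{1/3}s^{2/3}t^{2/3}+rt)$ of the spectrum of a Gaussian matrix with the same mean and covariance.

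Let $Y'$ be a fixed $d_1\times d_2$ submatrix of $Y$, with $d_1\le d_2$. Condition on all $\Gamma_{ij}\le\log^2k$. This event holds w.h.p., preserves independence, and changes means and variances by less than any power of $1/k$. Apply the theorem to

$$M=\begin{pmatrix}I&Y'\\Y'^\top&0\end{pmatrix},$$

with $s=O(1)$, $s_*=O(k^{-1/2})$, $r=O(\Delta^{-1/2}\log^2k)$ and $t=2\log k$. The positive eigenvalues of $M$ are $(1+\sqrt{1+4\varsigma^2})/2$, where $\varsigma$ runs through the $d_1$ singular values of $Y'$. By the Gaussian bounds of (Davidson & Szarek, 2001), w.h.p. these singular values lie between

$$\frac{\sqrt{d_2}-\sqrt{d_1}}{\sqrt k}-o(1)\qquad\text{and}\qquad\frac{\sqrt{d_2}+\sqrt{d_1}}{\sqrt k}+o(1).\tag{10}$$

In particular $\|\Xi\|\le3$.

The estimate on the row and column sums gives $u^\top P^T\ge(1-o(1))u^\top$ entrywise, where $P^T$ is the $T$th power of $P$. Also $\|u^\top P^T-\pi^\top\|\le2\|W\|^T=o(1/k)$. The bound on $\pi$ follows.

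For the last assertion, condition on the means. Both $v$ and $\vartheta$ have bounded densities. So there are constants $c_2,\delta>0$ such that w.h.p. the set $\mathcal S=\{j:|v_j|\ge c_2\}$ has at least $k/2$ elements, and each of the finitely many sets $\mathcal B_l=\{i:\vartheta(m_i)\in[l\delta,(l+3)\delta]\}$ has at most $k/100$.

By the law of large numbers for $(S_i-\Delta)^2/\Delta$, the $\mathcal B_l\times\mathcal S$ submatrix of $YJ$ has norm at most $1/10+o(1)$. Together with (10), this gives

$$\|V\Xi^\top x\|\ge c_2\|x\|/2\qquad\text{for every }x\text{ supported in some }\mathcal B_l.$$

Let $(e_a)$ now denote the orthonormal cosine basis of $L^2[0,\pi]$, and put $h_s=\sum_{a<D}e_a(s)f_a$. Then $\kappa(m,m')=\int_0^\pi h_s(m)h_s(m')\,ds$, and $|h_s(m)|\le C/(\sqrt D\,|\vartheta(m)-s|)$.

For a unit vector $y$, split the entrywise product $h_sy$ as $x_s+x_s'$, where $x_s$ keeps the coordinates with $|\vartheta(m_i)-s|\le\delta$. Then $\int\|x'_s\|^2ds=O(1/D)$ and $\int\|x_s\|^2ds\ge1/10-O(1/D)$. Hence

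$$y^\top\Phi(V^2)y=\int_0^\pi\|V\Xi^\top(x_s+x'_s)\|^2ds\ge\frac{c_2^2}8\int_0^\pi\|x_s\|^2ds-36\int_0^\pi\|x_s'\|^2ds\ge\frac{c_2^2}{100}$$

for large $k$. □

*Proof of Lemma 4.* Rows of $\Xi$ are independent and centred, with $\mathbb E\,\Xi_{ij}^2=k^{-1}(1-k^{-1})$ and $\mathbb E\,\Xi_{ij}\Xi_{ij'}=-k^{-2}$ for $j\neq j'$. A shape with $d=O(\log k)$ vertices has $(1-o(1))k^d$ labellings. This proves (c).

Mark a vertex if a walk starts or ends there, or if its in- and out-degrees are not both one. At most $2q$ vertices are endpoints. Every other vertex has degree at least two, and at least three if it is marked. Since $\sum_x(\deg x-2)=-2\chi$, the marked vertices have total degree $O(b)$.

The graph thus consists of $O(b)$ directed chains between marked vertices. A chain traversed $t$ times contributes at least $t-2$ to $h$, so there are $O(b)$ traversals in all. Unmarked vertices visited at least three times hold at most $3h$ positions. This proves (a).

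A shape is determined by the lengths and endpoints of its chains and by the list of traversals. So there are at most $(\log k)^{O(b)}$ shapes with given $(\chi,h)$.

We next bound the moments of a row. For distinct $j_1,\dots,j_t$ and exponents $q_l\ge1$ with sum $Q$, we claim that

$$\Big|\mathbb E\prod_l\Xi_{ij_l}^{q_l}\Big|\le(CQ)^{CQ}\,k^{-t}\,\Delta^{-\sum_l(q_l-2)_+/2}.\tag{11}$$

Consider the centred variables $S_iW_{ij}=\Gamma_{ij}-S_i/k$. A joint cumulant of order $d\ge2$ which involves $t'$ distinct indices equals $\alpha(d-1)!\sum_x\prod(\mathbb 1\{x=j\}-1/k)$, the product running over its $d$ indices $j$. Its absolute value is at most $2\,d!\,\Delta k^{-t'}$.

Now use the independence of $S_i$ and the row, the bound $\mathbb ES_i^Q\ge\Delta^Q$, and the moment–cumulant formula. The left side of (11) is at most

$$(CQ)^{CQ}\max\ \Delta^{r-Q/2}k^{-\sum_ln_l}.$$

The maximum is over partitions of the $Q$ factors into blocks of size at least two. Here $r$ is the number of blocks, and $n_l$ is the number of blocks containing $j_l$.

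If $j_l$ occurs $q_{ls}$ times in block $s$, then $Q-2r\ge\sum_{l,s}(q_{ls}-2)_+$, and

$$\sum_s(q_{ls}-2)_++2(n_l-1)\ge(q_l-2)_+.$$

Since $\Delta\le k$, these inequalities give (11).

Finally, multiply over the rows. Rows with $Q\le2$ satisfy (11) without the prefactor. By (a), the other rows have total exponent $O(b)$, so their prefactors multiply to $(\log k)^{O(b)}$. Each shape thus has absolute weight at most $k^\chi\Delta^{-h/2}(\log k)^{O(b)}$. Together with the count of shapes, this proves (b). □

## B Time reversal of Dirichlet chains

**Lemma 7 (Sabot)** *If the rows of $P$ are i.i.d. Dirichlet$(\alpha,\dots,\alpha)$, then $\check P=\Pi^{-1}P^\top\Pi$ has the same law as $P$.*

*Proof* (after Sabot & Tournier, 2011). Consider a closed walk which uses the edge $e$ exactly $N_e$ times and leaves the state $i$ exactly $N_i$ times. The product of $P$ along it has expectation $\prod_e(\alpha)_{N_e}/\prod_i(k\alpha)_{N_i}$, in rising factorials. This is unchanged when the walk is reversed. The product of $\check P$ along a closed walk equals the product of $P$ along the reversed walk.

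Closed walks based at state $1$ can be concatenated. So the two bounded families of products along these walks have the same joint moments, hence the same law. These products give the law of an excursion from state $1$, and therefore determine the transition matrix. □
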